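# A Short Proof of the Guarantees for the Jackpot Manifold

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction: Two Examples; Related Works; Main Contribution
2. The Jackpot Manifold and its Guarantees: Linear Approximation of the Gradient; Nonlinear Approximation

A. Proofs

## Abstract

The Jackpot manifold of Munier, Soubies and Weiss is obtained by minimizing a least squares misfit on parallel affine slices. Their main result says that it is well defined and close, in Hausdorff distance, to the uncertainty region of the inverse problem. Their proof uses Lagrange multipliers, a smooth and a nonsmooth implicit function theorem, and the rank theorem. We derive the result from one elementary inequality and the compactness of a ball, treating the smooth and nonsmooth cases together. Two examples show how the statement must be read: $\mathcal C^1$ regularity alone does not give uniqueness, and the radius $\delta$ must in general depend on the tolerance $\varepsilon$. As a complement, we show that $\delta$ may be of order $\sqrt\varepsilon$, that this exponent is optimal, and that the dependence disappears for definable mappings.

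**Keywords:** Inverse problem, identifiability, nonlinear least squares

## 1. Introduction

Let $\Phi:\mathbb R^N\to\mathbb R^M$ be a forward mapping and $x^\star\in\mathbb R^N$ a reference point. We write $|\cdot|$ for Euclidean and operator norms and $\mathcal B$ for closed balls. The misfit and the *uncertainty region* are

$$F(x)\stackrel{\rm def}{=}\tfrac12|\Phi(x)-\Phi(x^\star)|^2,\qquad \mathcal U_\delta^\varepsilon\stackrel{\rm def}{=}\{x\in\mathcal B(x^\star,\delta):\ |\Phi(x)-\Phi(x^\star)|\le\varepsilon\}.\tag{1}$$

Let the rows of $A\in\mathbb R^{D\times N}$ be the $D$ lowest right singular vectors of the Jacobian $J^\star=J_\Phi(x^\star)$, with $D\ge\dim\ker J^\star$. Munier et al. (2025) consider the local minimizer near $x^\star$

$$\gamma(z)=\underset{A(x-x^\star)=z}{\text{argmin-loc}}\ F(x),\tag{$\mathcal P_z$}$$

and denote by $\mathcal M_\delta^\varepsilon$ the part of the image of $\gamma$ that lies in $\mathcal U_\delta^\varepsilon$.

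Their main result is divided among their Theorems 5, 9 and 12, and is stated for more general matrices $A$ as their Theorems 21 and 24. It says that $\gamma$ is well defined and regular, and that for sufficiently small $\delta$ the set $\mathcal M_\delta^\varepsilon$ is a manifold satisfying

$$\mathcal M_\delta^\varepsilon\subseteq\mathcal U_\delta^\varepsilon\subseteq\mathcal M_\delta^\varepsilon+\mathcal B(0,\eta),\qquad d_{\mathcal H}(\mathcal M_\delta^\varepsilon,\mathcal U_\delta^\varepsilon)<\eta.\tag{2}$$

Here $d_{\mathcal H}$ is the Hausdorff distance and $\eta$ bounds the diameters of the slices of $\mathcal U_\delta^\varepsilon$.

**Main objective** Prove this result from first principles, including the construction of $\gamma$, in the general form of their Theorems 21 and 24.

### 1.1 Two Examples

Two readings of the published statements are false. In both examples below, $x=(z,w)\in\mathbb R^2$, $x^\star=0$, $D=1$, and the lowest singular vector gives $A=(1,0)$.

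#### 1.1.1 Continuous Differentiability Is Not Enough

Theorem 5 of Munier et al. (2025) opens by asserting uniqueness for every $\mathcal C^1$ mapping. Take $\Phi(z,w)=(w,\ z/2-|w|^{3/2})$, so that

$$2F(z,w)=z^2/4+w^2-z|w|^{3/2}+|w|^3.$$

For $z>0$, this function of $w$ is even and coercive, and has a strict local maximum at $0$. Its global minimizers therefore come in pairs $\pm w\neq0$. They satisfy $w^2\le 2F(z,w)\le z^2/4$, so uniqueness fails in every neighborhood of $x^\star$.

The original proof treats two cases, and $J_\Phi$ is locally Lipschitz in both. We adopt this hypothesis.

#### 1.1.2 The Radius Depends on the Tolerance

Their Theorem 12 leaves the quantifiers implicit, while their Theorem 24 fixes $\varepsilon$ and then takes $\delta$ small. This order matters. For $k>2$, the mapping

$$\Phi(z,w)=(w-z^2,\ h(z)),\qquad h(z)=|z|^k\sin\log|z|,\quad h(0)=0,\tag{3}$$

is of class $\mathcal C^2$ and violates (2) along a sequence $(\delta_n,\varepsilon_n)\to(0,0)$. See Proposition 8.

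### 1.2 Related Works

**The original proof** We know of no proof other than that of Munier et al. (2025). They write the Karush–Kuhn–Tucker conditions and reduce them to a square system. They solve it by the classical implicit function theorem when $\Phi$ is $\mathcal C^2$, and by conservative Jacobians and the nonsmooth theorem of Bolte et al. (2021) in the definable case. The manifold structure then comes from the rank theorem. We keep two of their ideas: the square system, and the comparison of a point with the minimizer on its slice.

**Ravines and projections** For smooth $F$ and $D=\dim\ker J^\star$, the image of $\gamma$ is the *Morse ravine* of Davis et al. (2024), who study it with the implicit function theorem and the Morse lemma with parameters. Estimate (9) below is a form of their growth inequality. The need for a Lipschitz Jacobian parallels known results on nearest-point projections (Dudek and Holly, 1994; Leobacher and Steinicke, 2021).

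**Classical techniques** Leach (1961) and Nijenhuis (1974) observed that strict differentiability at one point suffices for local inversion. Lemma 2 applies the elementary half of that observation. Minimizing over a ball and excluding its boundary is also a classical device, used in the proof of the inverse function theorem in Spivak (1965). The complementary Theorem 7 uses a slope argument of the kind found in Drusvyatskiy et al. (2015), and curve selection in the manner of Milnor (1968).

### 1.3 Main Contribution

The simplification rests on two observations.

- The residual vanishes at $x^\star$, so $\nabla F$ is strictly differentiable there even if $J_\Phi$ is only Lipschitz. Nonsmooth calculus is therefore unnecessary.
- Compactness provides a minimizer on each slice, so the optimality system never has to be solved. It suffices to show that it has at most one solution.

Appendices A.1 to A.3 contain the whole proof of the main result. Appendices A.4 and A.5 prove additional statements on the admissible radii, which that proof does not use.

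## 2. The Jackpot Manifold and its Guarantees

We take $1\le D<N$. When $D=N$, the slices are points, $\gamma$ is affine and $\mathcal M_\delta^\varepsilon=\mathcal U_\delta^\varepsilon$.

**Assumption 1** *The mapping $\Phi$ is $\mathcal C^1$, and $J_\Phi$ is $L$-Lipschitz on a ball $\mathcal B(x^\star,r_0)$. The matrix $A\in\mathbb R^{D\times N}$ satisfies $AA^T=\mathrm{Id}_D$, and*

$$H\stackrel{\rm def}{=}A^TA+\Pi J^{\star T}J^\star$$

*is invertible, where $\Pi=\mathrm{Id}_N-A^TA$ is the orthogonal projection onto $\ker A$.*

The condition on $\Phi$ holds for every $\mathcal C^2$ mapping. The condition on $A$ is Assumption 19 of Munier et al. (2025), and it holds for the singular vector choice. Indeed, $Hv=0$ forces $Av=0$, and then $|J^\star v|^2=\langle v,Hv\rangle=0$. Since $\ker A$ is spanned by singular vectors with positive singular values, $v=0$.

We call a mapping *definable* if, near the point considered, it is definable in some o-minimal expansion of the real field (van den Dries, 1998). Semi-algebraic and real analytic mappings are examples.

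### 2.1 Linear Approximation of the Gradient

Set $G(x)\stackrel{\rm def}{=}A^TA(x-x^\star)+\Pi\nabla F(x)$. The two terms lie in the orthogonal subspaces $\operatorname{im}A^T$ and $\ker A$, so

$$G(x)=A^Tz\iff A(x-x^\star)=z\ \text{ and }\ \Pi\nabla F(x)=0.\tag{4}$$

We call such an $x$ a *critical point* of $(\mathcal P_z)$. Every local minimizer is one. The proof rests on the following inequality.

**Lemma 2** *Under Assumption 1, let $\kappa=2|H^{-1}|$. There is $r\in(0,r_0]$ such that*

$$|x-y|\le\kappa\,|G(x)-G(y)|\qquad\text{for all }x,y\in\mathcal B(x^\star,r).\tag{5}$$

**Proof** See Appendix A.1. ∎

### 2.2 Nonlinear Approximation

#### 2.2.1 The Jackpot Manifold

**Theorem 3 (The parameterization)** *Under Assumption 1, there is an open ball $\mathcal V=\{|z|<\rho\}$, with $0<\rho<r$, such that for $z\in\mathcal V$ the problem $(\mathcal P_z)$ has exactly one local minimizer $\gamma(z)$ in $\mathcal B(x^\star,r)$. This point minimizes $F$ over the whole slice $\{x\in\mathcal B(x^\star,r):A(x-x^\star)=z\}$. The mapping $\gamma$ is $\kappa$-Lipschitz and $\gamma(0)=x^\star$. In addition:*

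- *If $\Phi$ is $\mathcal C^2$, then $\gamma$ is a $\mathcal C^1$ embedding, so $\gamma(\mathcal V)$ is a $D$-dimensional manifold, and*
$$J_\gamma(z)=\big[A^TA+\Pi\nabla^2F(\gamma(z))\big]^{-1}A^T.\tag{6}$$
- *If $\Phi$ or $J_\Phi$ is definable, then $\gamma$ is definable.*

**Proof** See Appendix A.2. ∎

**Definition 4 (The Jackpot set)** *For $\varepsilon\ge0$ and $0<\delta<\rho$, let $\mathcal M_\delta^\varepsilon\stackrel{\rm def}{=}\gamma(\mathcal V)\cap\mathcal U_\delta^\varepsilon$.*

Since $|z|\le|\gamma(z)-x^\star|$, only parameters with $|z|\le\delta$ contribute. In particular, $\mathcal M_\delta^\varepsilon$ is compact.

#### 2.2.2 Approximation Guarantees

The next hypothesis is Assumption 10 (or 22) of Munier et al. (2025).

**Assumption 5 (Thin slices)** *For some $\eta>0$, the slice $\mathcal S_z=\{x\in\mathcal U_\delta^\varepsilon:A(x-x^\star)=z\}$ has diameter at most $\eta$ whenever $|\gamma(z)-x^\star|\le\delta$.*

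**Theorem 6 (Approximation)** *Let Assumption 1 hold and let $\varepsilon\ge0$.*

1. *Let $\delta<\rho$ and let Assumption 5 hold. Every $x\in\mathcal U_\delta^\varepsilon$ with $\gamma(A(x-x^\star))\in\mathcal B(x^\star,\delta)$ is within distance $\eta$ of $\mathcal M_\delta^\varepsilon$. This covers all $x\in\mathcal U_\delta^\varepsilon$ with $|x-x^\star|\le\delta/\kappa$.*
2. *For all sufficiently small $\delta>0$, Assumption 5 implies (2). If $\Phi$ is $\mathcal C^2$ and $\varepsilon>0$, then for such $\delta$ the set $\mathcal M_\delta^\varepsilon$ is a $D$-dimensional $\mathcal C^1$ manifold with boundary.*

**Proof** See Appendix A.3. ∎

Theorems 3 and 6 give the main result of Munier et al. (2025). Part 2 has the quantifiers of their Theorem 24. These allow $\delta$ to be so small that $\mathcal U_\delta^\varepsilon$ fills the ball, and our proof uses that freedom. Part 1 also applies to long thin regions, but may omit points near the sphere of radius $\delta$. The next two results determine when the full conclusion holds for such regions.

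**Theorem 7 (Admissible radii)** *Let $\Phi$ be $\mathcal C^2$ and let Assumption 1 hold. There is $\delta_0>0$, independent of $\varepsilon$, such that Assumption 5 implies (2) for every $0<\delta\le\delta_0$ in each of the following cases:*

- *$\varepsilon\ge2L\delta^2$;*
- *$\Phi$ is definable and $\varepsilon\ge0$ is arbitrary.*

**Proposition 8 (Optimality of the exponent)** *Let $k>2$ and let $\Phi$ be given by (3). There are $\delta_n\to0$ and $\varepsilon_n\sim c\,\delta_n^k$, with $c>0$, such that Assumption 5 holds with $\eta_n=2\varepsilon_n$, while*

$$d_{\mathcal H}\big(\mathcal M_{\delta_n}^{\varepsilon_n},\mathcal U_{\delta_n}^{\varepsilon_n}\big)/\eta_n\to\infty.$$

The proofs are in Appendices A.4 and A.5.

#### 2.2.3 Discussion

**What is removed** The two proofs compare as follows.

| Step | Munier et al. (2025) | This paper |
|---|---|---|
| Existence of $\gamma$ | Two implicit function theorems | Minimum on a compact set |
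| Uniqueness and Lipschitz continuity | The same theorems, with conservative calculus | Inequality (5) |
| $\gamma$ is an embedding | Rank theorem and embedding lemmas | $A(\gamma(z)-x^\star)=z$ |

Definability is also no longer needed for existence, uniqueness or Lipschitz continuity.

**What is filled in** The original argument leaves three points unchecked.

- It takes the critical point to be a minimizer. Here $\gamma(z)$ is a minimizer by construction.
- It takes the minimizer on the slice of $x\in\mathcal U_\delta^\varepsilon$ to lie in $\mathcal B(x^\star,\delta)$. This is the step that fails in Proposition 8.
- It takes $F$ to be definable when $J_\Phi$ is. This may require a larger o-minimal structure: $\Phi(z,w)=w-\log(1+z^2)$ has a rational Jacobian, but $\gamma(z)=(z,\log(1+z^2))$ is not semi-algebraic. We cite Speissegger (1999) for this point alone.

## Appendix A. Proofs

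After translations, we assume throughout that $x^\star=0$ and $\Phi(0)=0$.

### A.1 Proof of Lemma 2

Let $\Lambda$ bound $|J_\Phi|$ on $\mathcal B(0,r_0)$, and let $x,y\in\mathcal B(0,s)$ with $s\le r_0$. Since $\nabla F=J_\Phi^T\Phi$,

$$\begin{aligned}\nabla F(x)-\nabla F(y)-J^{\star T}J^\star(x-y)={}&(J_\Phi(x)-J^\star)^T(\Phi(x)-\Phi(y))\\&+J^{\star T}\big(\Phi(x)-\Phi(y)-J^\star(x-y)\big)\\&+(J_\Phi(x)-J_\Phi(y))^T\Phi(y).\end{aligned}$$

On this ball, $|J_\Phi-J^\star|\le Ls$ and $|\Phi|\le\Lambda s$. By the mean value inequality, each of the three terms has norm at most $L\Lambda s|x-y|$. Hence

$$|\nabla F(x)-\nabla F(y)-J^{\star T}J^\star(x-y)|\le3L\Lambda s\,|x-y|.\tag{7}$$

Choose $r\in(0,r_0]$ with $3L\Lambda r\le1/\kappa$. For $x,y\in\mathcal B(0,r)$, we get

$$|G(x)-G(y)|\ge|H(x-y)|-\tfrac1\kappa|x-y|\ge\tfrac1\kappa|x-y|.\qquad∎$$

### A.2 Proof of Theorem 3

*Uniqueness.* By (4) and (5), the problem $(\mathcal P_z)$ has at most one critical point in $\mathcal B(0,r)$.

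*Existence.* Any zero of $x\mapsto|Ax|+F(x)$ is a critical point of $(\mathcal P_0)$, so the origin is the only zero in $\mathcal B(0,r)$. This function therefore has a minimum $m>0$ on the sphere $|x|=r$. Choose $\rho\in(0,r)$ such that $|z|+F(A^Tz)<m$ for $|z|<\rho$.

For such $z$, the compact slice $\{x\in\mathcal B(0,r):Ax=z\}$ contains $A^Tz$. Let $\gamma(z)$ minimize $F$ on it. Then

$$|A\gamma(z)|+F(\gamma(z))\le|z|+F(A^Tz)<m,$$

so $\gamma(z)$ is not on the sphere. It is thus a local minimizer of $(\mathcal P_z)$, and $G(\gamma(z))=A^Tz$. Now (5) gives $\gamma(0)=0$ and $|\gamma(z)-\gamma(z')|\le\kappa|z-z'|$.

*The $\mathcal C^2$ case.* Here $G$ is $\mathcal C^1$, and (5) shows that $J_G(\gamma(z))$ is injective, hence invertible. Since $\gamma$ is Lipschitz,

$$A^Tu=G(\gamma(z+u))-G(\gamma(z))=J_G(\gamma(z))\big(\gamma(z+u)-\gamma(z)\big)+o(|u|).$$

So $\gamma$ is differentiable with Jacobian (6), which is continuous. Having the linear left inverse $A$, it is an embedding.

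*The definable case.* Shrink $r_0$ at the outset so that definability holds on $\mathcal B(0,r_0)$. If $\Phi$ is definable, so is $G$, and so is the graph of $\gamma$, which equals

$$\{(z,x):\ |z|<\rho,\ |x|<r,\ G(x)=A^Tz\}.$$

Suppose that only $J_\Phi$ is known to be definable. By $\mathcal C^1$ cell decomposition (van den Dries, 1998, Chapter 7), it is $\mathcal C^1$ on finitely many open cells whose union is dense in the ball. By Speissegger (1999), the structure has an o-minimal expansion in which every $\mathcal C^1$ function with definable $\mathcal C^1$ partial derivatives on a connected definable open set is definable. In that expansion, $\Phi$ is definable on each cell, hence on the ball by taking the closure of its graph. The previous case applies. ∎

**Remark 9** The formula for a conservative Jacobian in Theorem 21 of Munier et al. (2025) also follows. Recall that a conservative Jacobian is a locally bounded set-valued map, with nonempty values and closed graph, that obeys the chain rule almost everywhere along absolutely continuous curves.

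As in their proof, let $\tilde J$ be one for $\nabla F$ with $\tilde J(0)=\{J^{\star T}J^\star\}$. For small $z$, the matrices $A^TA+\Pi B$ with $B\in\tilde J(\gamma(z))$ are uniformly close to $H$, hence uniformly invertible. Differentiating $G(\gamma(z(t)))=A^Tz(t)$ along an absolutely continuous curve gives, for almost every $t$ and all such $B$,

$$\tfrac{d}{dt}\gamma(z(t))=(A^TA+\Pi B)^{-1}A^T\dot z(t).$$

So the matrices $(A^TA+\Pi B)^{-1}A^T$ form a conservative Jacobian of $\gamma$ near $0$.

### A.3 Proof of Theorem 6

By definition $\mathcal M_\delta^\varepsilon\subseteq\mathcal U_\delta^\varepsilon$, so we only need to bound the distance from $x\in\mathcal U_\delta^\varepsilon$ to $\mathcal M_\delta^\varepsilon$.

*Part 1.* The point $p=\gamma(Ax)$ satisfies $F(p)\le F(x)$ and $|p|\le\kappa|x|$. If $|p|\le\delta$, then $p\in\mathcal M_\delta^\varepsilon$, and $x$ and $p$ both lie in $\mathcal S_{Ax}$. Hence $|x-p|\le\eta$.

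*Part 2.* If $\varepsilon=0$, then $x$ minimizes $F$, so $x=\gamma(Ax)\in\mathcal M_\delta^0$. If $\varepsilon>0$, take $\delta$ so small that $|\Phi|\le\varepsilon$ on $\mathcal B(0,\delta)$. Then $\eta\ge\operatorname{diam}\mathcal S_0=2\delta$, and $x$ is within $\eta/2$ of $0\in\mathcal M_\delta^\varepsilon$. This proves (2).

In the latter case, $\mathcal M_\delta^\varepsilon$ is the image under $\gamma$ of $\{z:|\gamma(z)|^2\le\delta^2\}$. If $\Phi$ is $\mathcal C^2$, then $\gamma$ is $\mathcal C^1$, and $|z|\le|\gamma(z)|$ gives

$$J_\gamma(z)z=\gamma(z)+o(|\gamma(z)|)\qquad\text{as }z\to0.\tag{8}$$

The derivative of $|\gamma|^2$ at $z$ in the direction $z$ is thus $(2+o(1))|\gamma(z)|^2$. So every small $\delta^2>0$ is a regular value, and $\mathcal M_\delta^\varepsilon$ is a manifold with boundary. ∎

This completes the proof of the main result.

### A.4 Proof of Theorem 7

Let $e$ minimize $|J^\star v|$ over unit vectors $v\in\ker A$, and set $\sigma=|J^\star e|$. Since $He\ne0$, we have $\sigma>0$. Fix $s\in(0,\rho)$ with $3L\Lambda s\le\sigma^2/4$. Step 2 may reduce $s$, independently of $\varepsilon$ and $\delta$.

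Set $\delta_0=s/(\kappa+2)$ and $\mathcal K=\mathcal M_s^\varepsilon$. Let $\delta\le\delta_0$ and $x\in\mathcal U_\delta^\varepsilon$. We show that $x$ is within $\frac{\sqrt{15}}4\eta$ of $\mathcal M_\delta^\varepsilon$, which implies (2).

*Step 1: the minimizer on the slice is close to $x$.* Let $p\in\gamma(\mathcal V)$ and $v\in\ker A$, with $p,p+v\in\mathcal B(0,s)$. Since $\langle\nabla F(p),v\rangle=0$, integrating (7) along the segment gives

$$\tfrac34|J^\star v|^2\le2F(p+v)-2F(p)\le\tfrac54|J^\star v|^2.\tag{9}$$

Put $\ell=2\varepsilon/(\sqrt5\sigma)$. The upper bound with $p=0$ shows that $\pm\min(\ell,\delta)e\in\mathcal S_0$, so $\eta\ge2\min(\ell,\delta)$. If $\ell\ge\delta$, then $|x|\le\eta/2$ and we are done.

Otherwise $\ell\le\eta/2$. From now on let $p=\gamma(Ax)$, which belongs to $\mathcal K$. The lower bound gives $\frac34\sigma^2|x-p|^2\le\varepsilon^2$, and therefore

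$$\tfrac32|x-p|\le\tfrac32\sqrt{5/3}\;\ell\le\tfrac{\sqrt{15}}4\eta.\tag{10}$$

*Step 2: one can move inward within $\mathcal K$.* We claim that every $q\in\mathcal K$ with $0<|q|\le2\delta$ is a limit of points $q'\in\mathcal K\setminus\{q\}$ such that

$$\left|\frac{q'-q}{|q'-q|}+\frac q{|q|}\right|\le\frac14.\tag{11}$$

Since $2\delta<s$, the constraint $|q'|\le s$ is automatic near $q$.

Suppose first that $\varepsilon\ge2L\delta^2$. Write $q=\gamma(z)$ and take $q'=\gamma(tz)$ with $0<t<1$. We have

$$\Phi(tq)-t\Phi(q)=t\int_0^1\big(J_\Phi(\tau tq)-J_\Phi(\tau q)\big)q\,d\tau.$$

As $q'$ minimizes $F$ on the slice of $tq$, it follows that

$$|\Phi(q')|\le|\Phi(tq)|\le t\varepsilon+\tfrac L2t(1-t)|q|^2\le\varepsilon.$$

As $t\uparrow1$, the direction of $q'-q$ tends to that of $-J_\gamma(z)z$. By (8), this gives (11) if $s$ is small enough.

Suppose now that $\Phi$ is definable. We use two standard facts (van den Dries, 1998, Chapters 3, 6 and 7):

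- *Curve selection:* a point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set.
- *Monotonicity:* a definable real function on $(0,1)$ is $\mathcal C^1$, and either constant or strictly monotone, on some interval $(0,t_0)$.

Let $\mathcal Z$ be the set of $q\in\gamma(\mathcal V)\setminus\{0\}$ that are not limits of points $q'\in\gamma(\mathcal V)\setminus\{q\}$ satisfying (11) and $F(q')\le F(q)$. This set is definable and does not depend on $\varepsilon$ or $\delta$. It suffices to show that $0\notin\overline{\mathcal Z}$, since we can then choose $s$ with $\mathcal Z\cap\mathcal B(0,s)=\emptyset$.

Otherwise, there is a definable curve $c(t)\in\mathcal Z$ tending to $0$ as $t\downarrow0$. By monotonicity, for small $t$ the curve is $\mathcal C^1$ with $\dot c\ne0$, and $\dot c/|\dot c|$ has a limit $u$ at $0$. The function $F\circ c$ is nonnegative and tends to $0$, so it is nondecreasing for small $t$.

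Integrating $\dot c$ shows that the direction of $c(t)-c(t')$ is $u+o(1)$ as $t\to0$, uniformly in $t'\in(0,t)$. Letting $t'\to0$, the same holds for the direction of $c(t)$. For small $t$, the points $q'=c(t')$ with $t'\uparrow t$ then show that $c(t)\notin\mathcal Z$, a contradiction.

*Step 3: returning to the ball.* Let $q$ minimize

$$\psi(y)=|y-x|+\tfrac12\max(|y|-\delta,0)$$

over the compact set $\mathcal K$. Since $|p|-\delta\le|p-x|$, we have $|q-x|\le\psi(p)\le\frac32|p-x|$. In view of (10), it remains to prove that $|q|\le\delta$.

Suppose that $|q|>\delta$. From $\psi(q)\le\psi(0)\le\delta$ we get $|q|\le2\delta$, so Step 2 applies. Since $|x|<|q|$, the function $\psi$ is differentiable at $q$, and its gradient

$$n=\frac{q-x}{|q-x|}+\frac q{2|q|}$$

satisfies $|n|\le\frac32$ and $\langle n,q/|q|\rangle\ge\frac12$. For the points $q'$ of Step 2, inequality (11) gives

$$\langle n,q'-q\rangle\le\big(-\tfrac12+\tfrac38\big)|q'-q|.$$

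Thus $\psi(q')<\psi(q)$ for $q'$ close to $q$, a contradiction. ∎

### A.5 Proof of Proposition 8

For the mapping (3), we have $\gamma(z)=(z,z^2)$, and every slice of $\mathcal U_\delta^\varepsilon$ has diameter at most $2\varepsilon$.

Since $h(1)=0$ and $h'(1)=1$, there are $a_0,\lambda\in(0,1)$ with $(h^2)'<0$ on $[\lambda a_0,a_0]$. For $n\in\mathbb N$, set

$$a=a_0e^{-2\pi n},\qquad\varepsilon=|h(a)|=c\,a^k,\qquad c=|\sin\log a_0|>0.$$

Because $h(e^{-2\pi}z)=e^{-2\pi k}h(z)$, we also have $(h^2)'<0$ on $[\lambda a,a]$. In particular, $|h|>\varepsilon$ on $[\lambda a,a)$.

Let $\beta=-(h^2)'(a)>0$. For small $t>0$, the point

$$x_t=\Big(a+t,\ (a+t)^2-\sqrt{\varepsilon^2-h(a+t)^2}\Big)$$

satisfies $|\Phi(x_t)|=\varepsilon$ and $|x_t|^2=|\gamma(a)|^2-2a^2\sqrt{\beta t}+O(t)$. Fix $t$ with $|x_t|<|\gamma(a)|$ and put $\delta=|x_t|$. Then $x_t\in\mathcal U_\delta^\varepsilon$ and $a<\delta<a\sqrt{1+a^2}$, so $\varepsilon\sim c\,\delta^k$ as $n\to\infty$.

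If $\gamma(z)\in\mathcal M_\delta^\varepsilon$, then $|z|<a$ and $|h(z)|\le\varepsilon$, which forces $z<\lambda a$. Hence $x_t$ is at distance at least $(1-\lambda)a$ from $\mathcal M_\delta^\varepsilon$, and

$$\frac{d_{\mathcal H}(\mathcal M_\delta^\varepsilon,\mathcal U_\delta^\varepsilon)}{2\varepsilon}\ge\frac{1-\lambda}{2c}\,a^{1-k}\longrightarrow\infty.\qquad∎$$
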